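# An Elementary Stability Proof for MRAC of MIMO Switched Systems with Matched Uncertainty and Unknown Control Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Glushchenko and Lastochkin on adaptive control of switched plants with unknown switching instants and unknown control matrix. Model matching, finite excitation after each filter reset, a sufficiently low adaptation threshold and absence of finite escape during the excitation windows are assumed. Then the errors are bounded within each window. From its end to the next switch they obey an exponential bound, and each parameter error is monotone. The proof inverts a first-order filter and applies the Cauchy–Schwarz inequality. It needs neither the Kalman–Yakubovich–Popov lemma nor the original hypothesis of excitation propagation. If the adaptive gain has a positive constant term, the constants of the exponential bound do not depend on the time to the next switch. An example shows that convergence on an infinite interval can fail without this term.

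## I. Introduction

Exponentially stable model reference adaptive control (MRAC) [1], [2] uses dynamic regressor extension and mixing [3] to obtain a regression for the ideal controller parameters with a scalar regressor. Glushchenko and Lastochkin [4] carried this design over to switched plants with matched nonlinearity, resetting the filters with the switch detector of [5]. Their Theorem 1 is the subject of this paper.

The proof in [4] has three stages.

1. The perturbations caused by a switch are computed explicitly, so that the detection results of [5] can be applied.
2. Excitation is traced through the filters with the help of [6, Lemma 6.8], a separate propagation hypothesis and further results of [5].
3. A Lyapunov function is built from the Kalman–Yakubovich–Popov (KYP) lemma, and a matrix square is completed in its derivative.

The time-invariant case in [2] also relies on the KYP lemma and the propagation hypothesis. Later papers address different statements: [7] treats linear switched plants, and [8] treats a known control matrix by means of a quadratic form and Young's inequality. No other proof of the theorem of [4] is known to the author.

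The purpose of this study is to prove that theorem, for the same controller, by elementary calculus alone. There are three simplifications.

- **C1.** The operator $d/dt+l$, which undoes the filter, yields both the regression equation and its nondegeneracy. The propagation hypothesis and the imported excitation lemmas are dropped.
- **C2.** The perturbations caused by a switch are never computed. It is enough that the estimate always moves towards a bounded target.
- **C3.** The scalar-gain equation of the parameter error shows that the input of the tracking error equation is square integrable with an exponential weight. One application of the Cauchy–Schwarz inequality then replaces the KYP argument.

The controller and the algebra that produces its regression are due to [2], [4], and the explicit formula for the parameter error appears in [2]. Preservation of excitation under regressor extension is studied in [9], and the equivalence of finite excitation and identifiability in [10]. Exponentially weighted $L_2$ estimates and the differential form of least squares are classical [11]. These works are credited for ideas; none of their results is invoked in the proofs.

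Section II states the problem and Section III the result. Section IV contains an example solved in closed form, and Section V concludes. The proofs are in the Appendix.

### A. Definitions

Vectors carry the Euclidean norm and matrices the Frobenius norm. The adjugate satisfies $\mathrm{adj}\{M\}M=\det\{M\}I$.

**Definition.** *A signal $\Phi$ is finitely exciting over $[a,b]$, written $\Phi\in\mathrm{FE}$, if $\int_a^b\Phi\Phi^{\rm T}ds\ge\alpha I$ for some $\alpha>0$.*

Equivalently, no constant vector $q\ne0$ satisfies $q^{\rm T}\Phi=0$ almost everywhere on $[a,b]$.

## II. Problem Statement

For finite switching instants $t_0<t_1<\dots$, the plant is

$$
\dot x=A_ix+B_i\big(u+\vartheta_i^{\rm T}\Psi(x)\big)=\Theta_i^{\rm T}\Phi,\qquad t\in[t_i,t_{i+1}),\tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\Psi(x)\in\mathbb R^p$, and

$$
\Phi=[x^{\rm T}\ \ u^{\rm T}\ \ \Psi^{\rm T}(x)]^{\rm T},\qquad \Theta_i^{\rm T}=[A_i\ \ B_i\ \ B_i\vartheta_i^{\rm T}].
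$$

The signal $\Phi$ is measured, while the matrices $\Theta_i$ and the instants $t_1,t_2,\dots$ are unknown. The reference model is $\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r$, with $A_{ref}$ Hurwitz. The functions $\Psi$ and $r$ are bounded on bounded sets.

**Assumption 1.** *For each $i$, the equations $A_i+B_iK_i^x=A_{ref}$ and $B_iK_i^r=B_{ref}$ have solutions $K_i^x$, $K_i^r$.*

Put $\theta_i=[K_i^x\ \ K_i^r\ \ \vartheta_i^{\rm T}]^{\rm T}$ and $\omega=[x^{\rm T}\ \ r^{\rm T}\ \ {-\Psi^{\rm T}(x)}]^{\rm T}$. Under the control law $u=\hat\theta^{\rm T}\omega$, the errors $e_{ref}=x-x_{ref}$ and $\tilde\theta_i=\hat\theta-\theta_i$ satisfy

$$
\dot e_{ref}=A_{ref}e_{ref}+B_i\tilde\theta_i^{\rm T}\omega.\tag{2}
$$

Let $\hat t_i$ be the instant of the $i$-th filter reset, defined in Section III. For window lengths $T_i>0$, write

$$
\tau_i=t_i+T_i,\qquad J_i=[\tau_i,t_{i+1}).
$$

**Assumption 2.** *There is $T_{\min}>0$ such that, for each $i$:*

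1. *$t_{i+1}-t_i\ge T_{\min}$;*
2. *$\Phi\in\mathrm{FE}$ over $[t_i,\tau_i]$;*
3. *$\hat t_i\in[t_i,\tau_i)$, and $\Phi\in\mathrm{FE}$ over $[\hat t_i,\tau_i]$;*
4. *$\|x(t)\|$ does not tend to infinity at any instant of $[t_i,\tau_i]$.*

This is Assumption 2 of [4] without the conditions that are not needed here, such as the bound on the parameter jumps. Item 4 is printed there without the endpoint $\tau_i$, but the proof in [4] also takes $x(\tau_i)$ to be finite.

As in [4], local existence of closed-loop solutions is taken for granted. Differential equations hold almost everywhere, and a solution can be continued as long as its state stays bounded.

**Goal.** *For $\xi=[e_{ref}^{\rm T}\ \ \mathrm{vec}^{\rm T}(\tilde\theta_i)]^{\rm T}$ and each $i$, find $c_1\ge0$ and $c_2>0$ such that*

$$
\|\xi(t)\|\le c_1e^{-c_2(t-\tau_i)},\qquad t\in J_i.\tag{3}
$$

The constants may depend on $i$ and on the trajectory, as those obtained in [4] do.

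## III. Main Result

The adaptive system of [4] is recalled first. From the reset $\hat t_i$ until the next one, it computes

$$
\begin{gathered}
\dot{\overline\Phi}=-l\overline\Phi+\Phi,\qquad \overline\Phi(\hat t_i)=0,\qquad
\overline\varphi=\begin{bmatrix}\overline\Phi\\ e^{-l(t-\hat t_i)}\end{bmatrix},\\
n_s=\frac1{1+\|\overline\varphi\|^2},\qquad \overline\varphi_n=n_s\overline\varphi,\qquad \overline z_n=n_s(x-l\overline x),
\end{gathered}\tag{4}
$$

where $l>0$ and $\overline x$ consists of the first $n$ entries of $\overline\Phi$. With $\sigma>0$, extension and mixing give

$$
\begin{gathered}
M=\int_{\hat t_i}^te^{-\sigma(s-\hat t_i)}\overline\varphi_n\overline\varphi_n^{\rm T}ds,\qquad
\Upsilon=\int_{\hat t_i}^te^{-\sigma(s-\hat t_i)}\overline\varphi_n\overline z_n^{\rm T}ds,\\
\Delta=\det\{M\},\qquad z=\mathrm{adj}\{M\}\Upsilon.
\end{gathered}\tag{5}
$$

(In [4] the letter $\omega$ is also used for $M$.) The detector monitors

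$$
\epsilon=\overline\varphi_n\big(\Delta\overline z_n^{\rm T}-\overline\varphi_n^{\rm T}z\big).\tag{6}
$$

It raises an alarm as soon as $\epsilon\ne0$, provided that a time $\Delta_{pr}\ge0$ has passed since the previous alarm (or since $t_0$). The $i$-th reset $\hat t_i$ follows the $i$-th alarm with delay $\Delta_{pr}$, and $\hat t_0=t_0$.

Split $z^{\rm T}=[z_A\ \ z_B\ \ z_{B\vartheta}\ \ z_0]$ into blocks of $n$, $m$, $p$ and $1$ columns, and set

$$
\begin{gathered}
\Omega=\det\{z_B^{\rm T}z_B\},\\
\mathcal Y^{\rm T}=\mathrm{adj}\{z_B^{\rm T}z_B\}\,z_B^{\rm T}\,[\Delta A_{ref}-z_A\ \ \ \Delta B_{ref}\ \ \ z_{B\vartheta}].
\end{gathered}\tag{7}
$$

Since $\lambda_{\max}(\omega\omega^{\rm T})=\|\omega\|^2$, the adaptive law (18) of [4], written in measured signals, is

$$
\dot{\hat\theta}=\begin{cases}0,&\Omega\le\rho,\\ -g\,\big(\hat\theta-\mathcal Y/\Omega\big),&\Omega>\rho,\end{cases}
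\qquad g=\gamma_0\|\omega\|^2+\gamma_1.\tag{8}
$$

**Proposition 1.** *Let Assumption 1 hold. For some $i$, let $\tau_i<t_{i+1}$ and let item 3 of Assumption 2 hold. Then, as long as the solution exists:*

*(a) no alarm is raised on $[\hat t_i,t_{i+1})$, and on this range*

$$
\mathcal Y=\Omega\theta_i,\qquad \Omega=\Delta^{2m}\det\{B_i^{\rm T}B_i\};\tag{9}
$$

*(b) on $J_i$, the matrix $M$ is positive definite and $\Delta$ is strictly increasing.*

*In particular, $\min_{J_i}\Omega=\Omega(\tau_i)$, and this value is positive exactly when $\operatorname{rank}B_i=m$.*

The proof is in the Appendix.

Item 3 of Assumption 2 already places each reset inside its window, so the theorem needs nothing more about the detector. For completeness, the next proposition shows directly that the detector does react to the next switch. It is not used in the proof of the theorem.

**Proposition 2.** *In addition to the conditions of Proposition 1, let $0<\Delta_{pr}\le T_0$, $\Theta_{i+1}\ne\Theta_i$, $\tau_{i+1}\le t_{i+2}$, and $\Phi\in\mathrm{FE}$ over $[t_{i+1},\tau_{i+1}]$. Then the next alarm is raised at*

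$$
\inf\Big\{t>t_{i+1}:\int_{t_{i+1}}^t\big\|(\Theta_{i+1}-\Theta_i)^{\rm T}\Phi\big\|\,ds>0\Big\}<\tau_{i+1}.\tag{10}
$$

The proof is in the Appendix. Thus the alarm comes as soon as the switch affects the trajectory. If it does so at once, then $\hat t_{i+1}=t_{i+1}+\Delta_{pr}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\gamma_0>0$, $\gamma_1\ge0$ and $\rho\in(0,\Omega_{LB}]$, where $\Omega_{LB}$ is a lower bound of $\Omega$ on the ranges $J_i$. Then the closed-loop solution exists for all $t\ge t_0$, and for each $i$:*

1. *the absolute value of every entry of $\tilde\theta_i$ is nonincreasing on $J_i$;*
2. *$\|\xi(t)\|\le\xi_{UB}$ on $[t_i,\tau_i]$ for some finite $\xi_{UB}$;*
3. *the bound (3) holds.*

*More precisely, suppose that $F=A_{ref}+cI$ is Hurwitz and*

$$
0\le c\le\gamma_1+\frac{\gamma_0}2\inf_{J_i}\|\omega\|^2.\tag{11}
$$

*Then, for $t\in J_i$,*

$$
\begin{gathered}
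\|\xi(t)\|\le C_i\,\|\xi(\tau_i)\|\,e^{-c(t-\tau_i)},\\
C_i=1+\sup_{s\ge0}\|e^{Fs}\|+\Big(\frac1{\gamma_0}\int_0^\infty\|e^{Fs}B_i\|^2ds\Big)^{1/2}.
\end{gathered}\tag{12}
$$

The proof is in the Appendix.

Statements 1–3 are those of [4, Theorem 1], where $\gamma_0\ge1$ and the implication $\overline\Phi\in\mathrm{FE}\Rightarrow\overline\varphi\in\mathrm{FE}$ are assumed as well.

**Remark 1.** By Proposition 1, the condition on $\rho$ means that $0<\rho\le\Omega(\tau_i)$ whenever $J_i\neq\emptyset$. Both here and in [4], it therefore includes full column rank of these $B_i$ and a lower bound common to all intervals.

**Remark 2.** No speed of convergence is lost. The rate in [4] is at most $\frac12\min\{\mu,\gamma_1+\kappa\}$, where the KYP equations make $A_{ref}+\frac\mu2I$ Hurwitz and $\kappa I\le\gamma_0\|\omega\|^2I-\omega\omega^{\rm T}$. The last inequality gives $\kappa\le(\gamma_0-1)\inf_{J_i}\|\omega\|^2$, so that rate is an admissible $c$.

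**Remark 3.** If $\gamma_1>0$ or $\inf_{J_i}\|\omega\|>0$, then (11) admits $c>0$, and the constants in (3) do not involve the length of $J_i$. The proof then also covers a last, infinite interval, $t_{i+1}=\infty$. In the remaining case, (3) holds with $c_1$ depending on the length of $J_i$. The next section shows that it cannot then be extended, in general, to an infinite interval.

## IV. Analytical Example

Take a scalar plant without switches, with

$$
A_0=A_{ref}=-1,\quad B_0=B_{ref}=1,\quad \vartheta_0=0,\quad \Psi(x)=x^2,
$$

so that $\theta_0=[0\ \ 1\ \ 0]^{\rm T}$. Let $t_0=0$, $T_0=1$, $x(0)=0$ and $\hat\theta(0)=[0\ \ 2\ \ 0]^{\rm T}$. Let $r=1$ on $[0,1]$ and $r=0$ afterwards.

With $\hat\theta$ frozen, $u=2$ and $x=2(1-e^{-t})$ on $[0,1]$. The functions $x$, $2$, $x^2$ are linearly independent, so $\Phi\in\mathrm{FE}$ and $\Omega(1)>0$. Choose $\rho=\Omega(1)$. As $\Omega=\Delta^2$ is nondecreasing, the law (8) does keep $\hat\theta$ frozen on $[0,1]$.

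For $t>1$, equations (8) and (9) give $\tilde\theta_0=[0\ \ h\ \ 0]^{\rm T}$, $u=0$ and $x=x(1)e^{-(t-1)}$, where

$$
h(t)=\exp\Big(-\gamma_1(t-1)-\gamma_0\int_1^t(x^2+x^4)\,ds\Big).
$$

The integral stays bounded. Hence the parameter error decays exactly at the rate $\gamma_1$, which here is the upper limit in (11). For $\gamma_1=0$ it does not tend to zero. The infinite-horizon claim of [4, Remark 3] therefore needs an extra condition, such as $\gamma_1>0$.

## V. Conclusion

The theorem of [4] was derived from the filter equation, the scalar-gain form of the adaptive law and the variation of constants formula. The propagation hypothesis was removed, and $\gamma_0\ge1$ was relaxed to $\gamma_0>0$. As in the original, excitation after each reset, a suitable threshold and absence of finite escape within the excitation windows remain assumptions.

## Appendix

Let $\mathcal D=d/dt+l$. Between resets, (4) gives

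$$
\mathcal D\overline\varphi=\begin{bmatrix}\Phi\\0\end{bmatrix},\qquad \mathcal D(x-l\overline x)=\dot x.\tag{A1}
$$

***Proof of Proposition 1.*** (a) Put $\overline\Theta_i^{\rm T}=[\Theta_i^{\rm T}\ \ x(\hat t_i)]$ and $d=x-l\overline x-\overline\Theta_i^{\rm T}\overline\varphi$. By (A1), until the next reset,

$$
\mathcal Dd=\dot x-\Theta_i^{\rm T}\Phi,\qquad d(\hat t_i)=0.\tag{A2}
$$

The right-hand side vanishes before $t_{i+1}$, so $d=0$ there. Hence $\overline z_n=\overline\Theta_i^{\rm T}\overline\varphi_n$, $\Upsilon=M\overline\Theta_i$ and $z=\Delta\overline\Theta_i$. It follows that $\epsilon=0$, so no alarm or further reset precedes $t_{i+1}$.

Moreover, $z_B=\Delta B_i$, and by Assumption 1 the bracket in (7) equals $z_B\theta_i^{\rm T}$. This gives (9).

(b) Suppose $q^{\rm T}M(\tau_i)q=0$. Then $q^{\rm T}\overline\varphi\equiv0$ on $[\hat t_i,\tau_i]$. Evaluation at $\hat t_i$ shows that the last entry of $q$ is zero. Application of $\mathcal D$ shows that the other entries annihilate $\Phi$, so they vanish because $\Phi\in\mathrm{FE}$. Thus $M(t)\ge M(\tau_i)>0$ on $J_i$.

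The last entry of $\overline\varphi_n$ is never zero, so

$$
\dot\Delta=\Delta\operatorname{tr}(M^{-1}\dot M)=e^{-\sigma(t-\hat t_i)}\Delta\,\overline\varphi_n^{\rm T}M^{-1}\overline\varphi_n>0.\qquad\blacksquare
$$

***Proof of Proposition 2.*** From $\tau_i$ until the next reset, $M>0$. The least-squares estimate $E=M^{-1}\Upsilon=z/\Delta$ is therefore defined, and $E(t_{i+1})=\overline\Theta_i$. Differentiating $ME=\Upsilon$ gives

$$
M\dot E=e^{-\sigma(t-\hat t_i)}\epsilon/\Delta.
$$

Consider a range $[t_{i+1},b)$ without resets. If $\epsilon\equiv0$ on it, then $E\equiv\overline\Theta_i$. Hence $0=\epsilon=\Delta n_s\overline\varphi_nd^{\rm T}$, and so $d\equiv0$. Conversely, $d\equiv0$ gives $\epsilon\equiv0$, as in the previous proof.

For $b\le t_{i+2}$, equation (A2) shows that $d\equiv0$ exactly when $(\Theta_{i+1}-\Theta_i)^{\rm T}\Phi=0$ almost everywhere on this range. Finite excitation excludes this for $b=\tau_{i+1}$. The waiting time of the detector has expired by $t_{i+1}$, so (10) follows. $\blacksquare$

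***Proof of Theorem 1.*** Statements 1 and 3 are first proved on the part of $J_i$ where the solution exists. The last step shows that it exists everywhere.

*Statement 1.* Since $\Omega(\tau_i)\ge\rho>0$, Proposition 1 gives $\Omega>\rho$ and $\mathcal Y/\Omega=\theta_i$ on $(\tau_i,t_{i+1})$. Thus (8) becomes $\dot{\tilde\theta}_i=-g\tilde\theta_i$, and

$$
\tilde\theta_i(t)=\exp\Big(-\int_{\tau_i}^tg\,ds\Big)\,\tilde\theta_i(\tau_i).
$$

As $g\ge0$, statement 1 follows.

*Statement 3.* In this step, measure time from $\tau_i$. Put $\eta=e^{ct}\|\tilde\theta_i\|$ and $v=e^{ct}\tilde\theta_i^{\rm T}\omega$. Condition (11) gives $2(g-c)\ge\gamma_0\|\omega\|^2$, so

$$
\frac d{dt}\eta^2=-2(g-c)\eta^2\le-\gamma_0\|v\|^2.
$$

Integration yields

$$
\eta^2(t)+\gamma_0\int_0^t\|v\|^2ds\le\eta^2(0)\le\|\xi(0)\|^2.\tag{A3}
$$

Variation of constants in (2) gives

$$
e^{ct}e_{ref}(t)=e^{Ft}e_{ref}(0)+\int_0^te^{F(t-s)}B_i\,v(s)\,ds.
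$$

By the Cauchy–Schwarz inequality and (A3), the right-hand side has norm at most $(C_i-1)\|\xi(0)\|$. Adding $\eta(t)\le\|\xi(0)\|$ proves (12).

If the right-hand side of (11) is positive, then every sufficiently small $c>0$ is admissible. So (3) holds with $c_2=c$ and $c_1=C_i\|\xi(\tau_i)\|$. Otherwise take $c=0$. Then (3) holds with any $c_2>0$ and $c_1=C_i\|\xi(\tau_i)\|e^{c_2(t_{i+1}-\tau_i)}$.

*Existence and statement 2.* Suppose that the maximal solution ends at a finite instant $t^*\in(t_i,t_{i+1}]$. Since $\hat t_j\ge t_j\to\infty$, some range $[a,t^*)$ contains neither switches nor resets.

By (A1), the signal $y=x-l\overline x-\Theta_i^{\rm T}\overline\Phi$ satisfies $\mathcal Dy=0$ on this range, so it is bounded. Since $n_s\le1$ and $\|\overline\varphi_n\|\le1$, the signal $\overline z_n=n_s(\Theta_i^{\rm T}\overline\Phi+y)$ is bounded too. Hence so are $M$, $\Upsilon$ and their polynomial function $\mathcal Y$. By (8), $\|\hat\theta\|$ cannot grow while it exceeds $\sup\|\mathcal Y\|/\rho$. Thus $\hat\theta$ is bounded.

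Next, $\|x\|$ does not tend to infinity as $t\to t^*$. This is item 4 of Assumption 2 if $t^*\le\tau_i$, and it follows from (12) if $t^*>\tau_i$. So, for some $R$, the inequality $\|x\|\le R$ holds at instants arbitrarily close to $t^*$. Because $\hat\theta$ is bounded, $\dot x$ is bounded while $\|x\|\le R+1$. After a sufficiently late such instant, $x$ has no time to leave this larger ball.

Therefore $x$, $u$ and $\overline\Phi$ are also bounded, and the solution continues past $t^*$, which is a contradiction. The solution thus exists for all $t\ge t_0$. Finally, $\xi$ is continuous on the compact range $[t_i,\tau_i]$, which proves statement 2. $\blacksquare$
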